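\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Phase Transition for the Number of Modes\\ of Probability Vectors on Hamming Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A vicinity graph divides the probability simplex into regions according to the number $\ell$ of modes.
For strings of length $n\to\infty$ over a fixed alphabet of size $q$, with Hamming vicinity, the typical number of modes is asymptotic to $L=q^n/(n(q-1))$.
We determine the logarithm of the volume of every region up to an error $o(\ell+L)$.
The answer is governed by a dilogarithm and has a phase transition at $\ell=\frac{q\log q}{q-1}L$.
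For $q\ge3$ the transition is a condensation: on the scale $L$, the modes in excess of the critical number typically lie outside the $O(L)$ largest entries.
The subcritical binary rate function holds on all regular graphs of degree $d\to\infty$ and codegree $o(d)$, and the entire binary rate function holds if these graphs are bipartite.
\end{abstract}

\section{Introduction}

One way to confine a statistical model is to bound the number of modes of its members.
To judge such a bound, one needs to know how much of the probability simplex it excludes.
Mont\'ufar and Morton~\cite{MM} used the sets of distributions with at least $\ell$ modes, or strong modes, to compare mixtures of products with restricted Boltzmann machines.
Mont\'ufar and Rauh~\cite{MR} studied the polytope of distributions with a prescribed set of modes and expressed its volume as a number of linear extensions.
Prescribing only the \emph{number} of modes leads to a union of very many overlapping polytopes of this kind.
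Here we compute the exponential order of its volume.

The same quantity describes the number of peaks of an uncorrelated random fitness landscape; see~\cite{PK} for a survey.
The mean, the variance and a normal approximation are classical~\cite{BRS}.
Majumdar and Martin~\cite{MaMa} found the large deviation function on a path and studied the largest possible number of peaks on several other graphs.
Sollich, Majumdar and Bray~\cite{SMB} gave each peak a weight $z$ and solved the resulting model on the complete bipartite graph, where it has a transition at $z=2$, and on the Bethe lattice, including the limit of large degree.
Our results on bipartite graphs prove, for finite sparse graphs such as the hypercube, the transition that their calculations suggest.
Exact formulas for the case of one mode are known for fully regular graphs~\cite{FHPTZ}, a class that does not contain the high-dimensional hypercubes.

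In this paper we treat all possible numbers of modes on the Hamming graphs with a fixed alphabet of size $q$ and growing word length.
The main difficulty lies above the mean, where uneven arrangements of the large entries create additional modes.
We show that such arrangements bring no exponential gain until the number of modes reaches $q\log q/(q-1)$ times its mean.
Beyond this point, and as long as the modes form a vanishing fraction of all strings, each further mode costs a factor $q$ in volume, to leading exponential order.
For $q\ge3$ we also prove that, on the scale of the mean, the number of modes among the largest entries saturates at the critical value.
Part of the analysis applies to all regular graphs of growing degree $d$ and codegree $o(d)$.

Our reduction to a variational problem uses the low-complexity idea from the theory of nonlinear large deviations~\cite{CD}, the idea of following the drift of a tilted measure~\cite{El}, and a spectral net as in~\cite{BM}.
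For very large $\ell$ we use greedy fingerprints in the manner of Kleitman and Winston~\cite{KW}.
All the versions that we need are proved below.

\bigskip
Section~\ref{sec:regions} states the results.
Sections~\ref{sec:process} and~\ref{sec:var} introduce an exploration process and solve the variational problem.
Section~\ref{sec:regular} treats regular graphs, and Section~\ref{sec:hamming} treats Hamming graphs.

\section{The regions with a given number of modes}
\label{sec:regions}

Let $G=(V,E)$ be a simple $d$-regular graph with $N$ vertices, let $\Delta(V)$ be the probability simplex, and put $L=N/d$.
Logarithms are natural.

\begin{definition}
A vertex $x$ is a \emph{mode} of $p\in\Delta(V)$ if no neighbor of $x$ has larger probability.
We write $M(p)$ for the number of modes and $\Rbf(G,\ell)=\{p\in\Delta(V):M(p)=\ell\}$.
\end{definition}

Let $P$ be the normalized volume on $\Delta(V)$, so that $P(M=\ell)=\vol\Rbf(G,\ell)/\vol\Delta(V)$.
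Listing the vertices by decreasing probability gives a uniformly random ordering of $V$.
The modes are the vertices that precede all their neighbors, and so $\E M=N/(d+1)$.
If $\Mbf(G,\Ccal)$ is the polytope from~\cite{MR} on which all elements of $\Ccal$ are modes, then
\[
Z(z):=\E z^M=\sum_{\Ccal\subseteq V}(z-1)^{|\Ccal|}\,\frac{\vol\Mbf(G,\Ccal)}{\vol\Delta(V)} .
\]

Throughout, $q\ge2$ is a fixed integer, and limits are taken along a sequence of regular graphs with $d\to\infty$ and the following two properties.
\begin{itemize}
\item[(A)] Any two distinct vertices have at most $\kappa=o(d)$ common neighbors.
\item[(B)] The edge set is partitioned into cliques with $q$ vertices, called \emph{lines}.
\end{itemize}
For $q=2$, condition (B) holds for every graph.
Counting paths of length two gives $\kappa N\ge d(d-1)$, so $L\to\infty$.
The \emph{Hamming graph} $H(n,q)$ has vertex set $(\mathbb Z/q)^n$, and two strings are adjacent if they differ in exactly one position.
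It has $d=n(q-1)$ and $\kappa\le q$, it satisfies (B), and $1\le M\le N/q$.

\subsubsection{The rate function.}
For $z>0$ let
\[
\Lambda(z)=\int_0^\infty\log\big(1+(z-1)e^{-s}\big)\,ds=-\mathrm{Li}_2(1-z),
\qquad a_z=z\Lambda'(z)=\frac{z\log z}{z-1},
\]
with $a_1=1$.
The number $a_z$ increases from $0$ to $\infty$, so $\Lambda$ is strictly convex in $\log z$.
For $a\ge0$ put
\[
I_q(a)=\sup_{0<z\le q}\big(a\log z-\Lambda(z)\big).
\]
This function is continuous, with $I_q(0)=\pi^2/6$, and
\[
I_q(a_z)=a_z\log z-\Lambda(z)\quad(z\le q),\qquad I_q(a)=a\log q-\Lambda(q)\quad(a\ge a_q).
\]
Thus $I_q$ is strictly convex up to $a_q$ and affine afterwards.

\begin{definition}
The number of modes has \emph{rate $I$ at $a$} if both the lower and the upper limit of $L^{-1}\log P(|M/L-a|\le\eps)$ tend to $-I$ as $\eps\to0$.
\end{definition}

\subsubsection{Volume.}

\begin{theorem}
\label{thm:regular}
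Assume \textup{(A)} and \textup{(B)}.
\begin{enumerate}
\item For fixed $0<z<q$ we have $\log Z(z)=(\Lambda(z)+o(1))L$.
\item The number of modes has rate $I_q(a)$ at every $a\in[0,a_q]$.
\item If $G=H(n,q)$, or if $q=2$ and $G$ is bipartite, then it has rate $I_q(a)$ at every $a\ge0$.
\end{enumerate}
\end{theorem}

On Hamming graphs we can prescribe the number of modes exactly, over its whole range.

\begin{theorem}
\label{thm:hamming}
Let $G=H(n,q)$ with $q$ fixed and $n\to\infty$, and let $\ell=\ell_n$ be integers with $1\le\ell\le N/q$.
Then
\[
\log\frac{\vol\Rbf(G,\ell)}{\vol\Delta(V)}=
\begin{cases}
-\big(I_q(a)+o(1)\big)L, &\text{if }\ell/L\to a\in[0,\infty),\\[1mm]
\big(1+o(1)\big)\log\Big[\binom{N/q}{\ell}\big/\binom N\ell\Big], &\text{if }\ell/L\to\infty .
\end{cases}
\]
\end{theorem}

\subsubsection{Condensation.}
Let $M^{(S)}(p)$ be the number of modes among the $\lfloor SL\rfloor$ largest entries of $p$.

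\begin{theorem}
\label{thm:cond}
Let $G=H(n,q)$ with $q$ fixed and $n\to\infty$, and let $\ell/L\to a\in(0,\infty)$.
Suppose that $q\ge3$ or $a\le a_q$.
Then, for every $\eps>0$ and every sufficiently large fixed $S$,
\[
P\Big(\big|M^{(S)}/L-\min\{a,a_q\}\big|>\eps\ \Big|\ M=\ell\Big)\longrightarrow0 .
\]
\end{theorem}

So for $q\ge3$ and $a>a_q$, a fraction $1-a_q/a$ of the modes has rank much larger than $L$.
For $q=2$ and $a>a_2$ we do not determine the typical position of the modes.
In that case Section~\ref{sec:regular} gives two constructions with the optimal rate, one with condensation and one without.

\section{The exploration process}
\label{sec:process}

For $f\colon V\to\mathbb R$ let $\av f$ be its average, let $\|f\|^2=\av{f^2}$, and let $Wf(x)$ be the average of $f$ over the neighbors of $x$.
The operator $W$ is symmetric and a contraction, and it preserves averages.
A \emph{density} is a function $f\ge0$ with $\av f=1$.

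Let $X_1,X_2,\dots$ be independent uniform vertices, and order $V$ by first appearance.
This ordering is uniform, and we keep the letter $P$ for the law of the sequence.
Let $U_j$ be the set of vertices that are neither equal nor adjacent to any of $X_1,\dots,X_j$.
Put
\[
u_j=|U_j|/N,\qquad M_j=|\{i\le j:X_i\in U_{i-1}\}| .
\]
Then $M_j$ increases to $M$.
The modes found after step $j$ are those modes of the shifted sequence $X_{j+1},X_{j+2},\dots$ that lie in $U_j$.
Their conditional expected number is $|U_j|/(d+1)\le Lu_j$.
Conditioning step by step gives, for all $z>0$ and all $m$,
\begin{equation}
\label{eq:mart}
\E\Big[z^{M_m}\prod_{j=0}^{m-1}\big(1+(z-1)u_j\big)^{-1}\Big]=1 .
\end{equation}
Since $u_j$ decreases, the case $z=1/2$ implies
\begin{equation}
\label{eq:u}
\E\big[2^{-M}e^{mu_m/2}\big]\le1 .
\end{equation}

\subsubsection{Late modes.}

\begin{lemma}
\label{lem:late}
For every $0<z<q$ there is a constant $\theta=\theta(z,q)>0$ such that $\E[z^{M-M_j}\mid X_1,\dots,X_j]\le e^{\theta Lu_j}$ for all $j\ge0$.
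\end{lemma}
\begin{proof}
We may assume $z\ge1$.
Put $\lambda=(q-z)/q^2$ and define $\theta$ by $e^{-\theta/(q-1)}=\lambda$.
It suffices to show that $z^{M_j}e^{\theta Lu_j}$ is a supermartingale.
If $U_j=U$, then drawing $x$ lowers $Lu_j$ by at least $W\one_U(x)$.
So we need $\av{z^{\one_U}e^{-\theta W\one_U}}\le1$.

The value $W\one_U(x)$ is an average over the lines through $x$.
By convexity of the exponential, $\av{z^{\one_U}e^{-\theta W\one_U}}$ is at most the average over all lines of
\[
\tfrac1q\big(iz\lambda^{i-1}+(q-i)\lambda^i\big),
\]
where $i$ is the number of points of $U$ on the line.
This expression is $1$ for $i=0$, it is $(z+(q-1)\lambda)/q\le1$ for $i=1$, and it is at most $z\lambda\le1$ for $i\ge2$.
\qed
\end{proof}

\subsubsection{Changes of measure.}
A law $Q$ of the sequence has \emph{drift} $(f_j)$ if
\[
Q(X_j=x\mid X_1,\dots,X_{j-1})=f_j(x)/N .
\]
Each $f_j$ is a density determined by the earlier draws.
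We put $T_j=(f_1+\dots+f_j)/L$, so that $\av{T_j}=j/L$.
We will use the Gibbs inequality $\E_QY\le D(Q\|P)+\log\E e^Y$, which is an equality if $dQ/dP$ is proportional to $e^Y$.

\begin{lemma}
\label{lem:mf}
Fix $K,S,B>0$ and write $E_j=\one_{U_j}-e^{-WT_j}$.
Uniformly over laws $Q$ with drift at most $K$, over deterministic $g\colon V\to[0,1]$, and over $j\le SL$,
\[
\E_Q\sup_{\|h\|_\infty\le B}\big|\av{gE_je^{Wh}}\big|\to0
\qquad\text{and}\qquad
\E_Q\|W(gE_j)\|\to0 .
\]
\end{lemma}
\begin{proof}
We have $E_je^{Wh}=(\one_{U_j}e^{WT_j}-1)e^{W(h-T_j)}$ and $0\le T_j\le KS$.
After increasing $B$, it therefore suffices for the first claim to bound $\sup_h|Y_j(h)-Y_0(h)|$, where
\[
Y_j(h)=\av{g\,e^{Wh}\,\one_{U_j}e^{WT_j}} .
\]
Fix $h$.
One step removes at most $d+1$ vertices, so the increments of $Y_j(h)$ are $O(1/L)$.
A vertex $x\in U_{j-1}$ is removed with probability $Wf_j(x)/L+f_j(x)/N$, while its weight is multiplied by $e^{Wf_j(x)/L}$.
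Hence the conditional means of the increments are $O(L^{-2}+N^{-1})$, and their sum is $o(1)$.
By Azuma's inequality, for every $\eps>0$ and large $d$,
\[
Q\big(|Y_j(h)-Y_0(h)|>\eps\big)\le2e^{-c\eps^2L},\qquad c=c(K,S,B)>0 .
\]

Counting closed walks gives $\operatorname{tr}W^4\le N(1+\kappa)/d^2=o(L)$.
So only $o(L)$ eigenvalues of $W$ have modulus greater than $\eps$.
By covering a ball in the span of their eigenvectors, we find a subset of $\{Wh:\|h\|_\infty\le B\}$ that has $e^{o(L)}$ elements and is $4B\eps$-dense for $\|\cdot\|$.
The quantity $Y_j(h)$ is $O(1)$-Lipschitz in $Wh$ for this norm.
A union bound proves the first claim.

For the second claim take $h=W(gE_j)$.
Then $\|h\|_\infty\le1$ and $\|h\|^2=\av{gE_jWh}$.
Now write $Wh=(e^{\eps Wh}-1)/\eps+O(\eps)$ and apply the first claim.
\qed
\end{proof}

\section{The variational problem}
\label{sec:var}

For $r\ge0$ let
\[
\varphi(r)=\log\frac r{1-e^{-r}},\qquad \Phi(r)=\int_0^r\varphi(t)\,dt .
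\]
We have $\varphi(0)=0$, $\varphi'(r)=1/r-1/(e^r-1)>0$ and $\varphi''(r)=(2\sinh(r/2))^{-2}-r^{-2}\le0$.
Thus $\varphi$ is increasing and concave, $\varphi'\le\varphi'(0)=1/2$, and $\Phi$ is convex.
For $R\in[0,\infty)^q$ and $w>0$ put
\[
\bar R_i=\frac1{q-1}\sum_{j\ne i}R_j,\qquad
F_w(R)=\frac1q\sum_{i=1}^q\Big(R_i\log\frac{ew}{R_i}+\Phi(\bar R_i)-\frac12R_i\bar R_i\Big).
\]

\subsubsection{Reduction to one line.}
The parameter $\eta$ in the next statement is needed only for Theorem~\ref{thm:cond}.

\begin{proposition}
\label{prop:line}
Let $f_s$, $0\le s\le S$, be positive densities, piecewise constant in $s$, and let $T_s=\int_0^sf_t\,dt$.
Let $w,K>0$, $\eta\ge0$ and $0\le s_0\le S$.
Put $w_s=we^\eta$ for $s<s_0$ and $w_s=w$ otherwise.
Then
\begin{multline*}
\int_0^S\av{f_s\log\frac{1+w_se^{-WT_s}}{f_s}}ds\\
\le\sup_R\Big\{F_w(R)+\frac\eta q\sum_i\min\{R_i,Ks_0\}\Big\}+\eta\int_0^{s_0}\av{f_s\one_{f_s>K}}ds .
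\end{multline*}
\end{proposition}
\begin{proof}
Split $f_s=g_s+\rho_s$ with $g_s=f_s/(1+w_se^{-WT_s})$, and let $r_s=\int_s^S\rho_t\,dt$.
We omit the index $s$ where possible.
Since $\av{g+\rho}=1$, the left side equals $J+\eta\int_0^{s_0}\av\rho ds$, where
\[
J=\int_0^S\av{\rho\log\frac{ew}\rho+g\log\frac eg-1-\rho\,WT}ds .
\]
Exchanging the order of integration gives
\[
\int_0^S\av{\rho\,WT}ds=\int_0^S\av{f\,Wr}ds=\tfrac12\av{r_0Wr_0}+\int_0^S\av{g\,Wr}ds .
\]
Using $g\log(e/g)-gt\le e^{-t}$ with $t=Wr$, we obtain
\[
J\le\int_0^S\av{\rho\log\frac{ew}\rho-\big(1-e^{-Wr}\big)}ds-\tfrac12\av{r_0Wr_0}.
\]

Put $b=r\exp\big(-W(\varphi(Wr))\big)$.
Then $\rho\log(ew/\rho)\le\rho\log(w/b)+b$.
By Jensen's inequality and the symmetry of $W$,
\[
\av b\le\av{r\,W\big(e^{-\varphi(Wr)}\big)}=\av{(Wr)\,e^{-\varphi(Wr)}}=\av{1-e^{-Wr}} .
\]
The remaining term is a total derivative:
\[
\av{\rho\log\frac wb}=-\frac d{ds}\av{r\log\frac{ew}r+\Phi(Wr)} .
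\]
As $r_S=0$, it follows that $J\le\av{r_0\log(ew/r_0)+\Phi(Wr_0)-\frac12r_0Wr_0}$.
Since $\Phi$ is convex, this is at most the average of $F_w$ over the restrictions of $r_0$ to the lines.
Finally, we have pointwise
$\int_0^{s_0}\rho\,ds\le\min\{r_0,Ks_0\}+\int_0^{s_0}f\one_{f>K}\,ds$.
\qed
\end{proof}

\subsubsection{The maximum on one line.}

\begin{proposition}
\label{prop:max}
Let $q\ge3$ and $0<w\le q-1$, or let $q=2$ and $0<w<1$.
Then $\sup F_w=\Lambda(1+w)$, and every maximizing sequence converges to the vector with all entries equal to $\log(1+w)$.
\end{proposition}
\begin{proof}
\emph{Constant vectors.}
We have $F_w(r,\dots,r)=\int_0^r\log\frac w{e^t-1}\,dt$, with unique maximizer $r=\log(1+w)$.
The maximal value is the area of $\{(s,t)\in[0,\infty)^2:e^t\le1+we^{-s}\}$, which is $\Lambda(1+w)$.

\emph{Large vectors.}
Write $\Phi(r)=r\log(r/e)+k(r)$, where $k(r)=-\int_0^r\log(1-e^{-t})\,dt$ increases from $0$ to $\pi^2/6$.
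Let $\sigma=\sum_iR_i$ and $\eps=1-\max_iR_i/\sigma$.
The entropy $H$ of $R/\sigma$ is $O(\eps\log(e/\eps))$.
The entropy of $\bar R/\sigma$ is at least $\log(q-1)$, because its entries are at most $1/(q-1)$.
Hence
\[
qF_w(R)\le\sigma\log\frac w{q-1}+\sigma H-\frac{\sigma^2\eps}{2(q-1)}+\sum_ik(\bar R_i).
\]
As $H=O(\sqrt\eps)$, the sum of the two middle terms is bounded above.
So $F_w\to-\infty$ as $\sigma\to\infty$ if $w<q-1$.

Let $w=q-1\ge2$, and let $\sigma\to\infty$ with $F_w$ bounded below.
Then $\sigma\sqrt\eps$ is bounded.
Thus $\sigma H\to0$ and $\min_i\bar R_i=\sigma\eps/(q-1)\to0$, which gives
\[
\limsup F_w\le(1-1/q)\,\pi^2/6<\Lambda(q).
\]
The last inequality holds because its two sides agree at $q=2$, and $\Lambda'(t)\ge1/t>\pi^2/(6t^2)$ for $t\ge2$.

In all cases maximizing sequences are bounded.
A maximizer has positive entries, since the derivative in $R_i$ is $+\infty$ at $R_i=0$.
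It therefore satisfies
\begin{equation}
\label{eq:crit}
\log\frac{R_i}w+\bar R_i=\frac1{q-1}\sum_{j\ne i}\varphi(\bar R_j),\qquad i=1,\dots,q .
\end{equation}
It remains to show that every solution of \eqref{eq:crit} is constant.

\emph{Critical points.}
For $q=2$ the equations read $we^{-R_2}=1-e^{-R_1}$ and $we^{-R_1}=1-e^{-R_2}$.
Since $w\ne1$, they imply $R_1=R_2$.

Let $q\ge3$.
Say $R_1=(q-1)\alpha$ is the largest entry and $R_2=(q-1)\beta$ the smallest.
The average of $\bar R_j$ over $j\ne1$ is $\alpha+\frac{q-2}{q-1}\bar R_1$.
Using $w\le q-1$, the concavity of $\varphi$ and $\varphi'\le1/2$, the first equation gives
\[
\log\alpha+\bar R_1\le\varphi(\alpha)+\frac{q-2}{2(q-1)}\bar R_1 .
\]
Since $\bar R_1\ge(q-1)\beta$ and $2/q\le2/3$, we get
\begin{equation}
\label{eq:beta}
\beta\le-\frac23\log(1-e^{-\alpha})\le\frac23\,\frac{e^{-\alpha}}{\sqrt{1-e^{-\alpha}}},
\end{equation}
where the second step uses $\log t\le(t-1)/\sqrt t$ for $t\ge1$.
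Next, $\bar R_2-\bar R_1=\alpha-\beta$.
Subtracting the second equation from the first and using the subadditivity of $\varphi$, we find
\begin{equation}
\label{eq:ratio}
\log(\alpha/\beta)\le\alpha-\beta+\tfrac12\varphi(\alpha-\beta).
\end{equation}
The right side is at most $\alpha+\varphi(\alpha)/2$, so $\beta\ge e^{-\alpha}\sqrt{\alpha(1-e^{-\alpha})}$.
Together with \eqref{eq:beta} this gives $\sqrt\alpha\,(1-e^{-\alpha})\le2/3$, whence $\alpha<1.1$.

Suppose that $\alpha>\beta$.
The left side of \eqref{eq:ratio} is at least $2(\alpha-\beta)/(\alpha+\beta)$, and the right side is at most $\frac54(\alpha-\beta)$.
Thus $\alpha+\beta\ge1.6$, and in particular $\alpha>0.8$.
As $-\log(1-e^{-0.8})<0.6$, the first inequality in \eqref{eq:beta} gives $\beta<0.4$.
Then $\alpha+\beta<1.5$, a contradiction.
\qed
\end{proof}

\section{The volumes for regular graphs}
\label{sec:regular}

\subsubsection{Upper bounds.}

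\begin{proposition}
\label{prop:small}
For fixed $0<z\le1$ and $S>0$, and $m=\lfloor SL\rfloor$,
\[
\limsup\frac1L\log\E z^{M_m}\le\int_0^S\log\big(1+(z-1)e^{-s}\big)\,ds .
\]
\end{proposition}
\begin{proof}
Fix $t>0$.
For $j\le m$ let $dQ/dP$ be proportional to $e^{-tLu_j}$.
Changing one draw changes $Lu_j$ by at most $2$, so the drift of $Q$ is at most $e^{2t}$.
Lemma~\ref{lem:mf} and Jensen's inequality give $\E_Qu_j\ge e^{-j/L}-o(1)$.
Hence
\[
\log\E e^{-tLu_j}=-tL\,\E_Qu_j-D(Q\|P)\le-tLe^{-j/L}+o(L).
\]
So $P(u_j\le e^{-j/L}-\eps)\le e^{-t\eps L+o(L)}$, uniformly in $j$.
By \eqref{eq:mart},
\[
\E z^{M_m}\le\prod_{j<m}\big(1+(z-1)(e^{-j/L}-\eps)\big)+me^{-t\eps L+o(L)} .
\]
Take the upper limit, and then let $t\to\infty$ and $\eps\to0$.
\qed
\end{proof}

\begin{proposition}
\label{prop:large}
Fix $1<z<q$, $0\le\eta\le1$, $S_0>0$ and $K>1$.
Put $w=z-1$, $\zeta=1+we^\eta$, $m_0=\lfloor S_0L\rfloor$ and $c_q=1+2\log(3q)$.
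Then
\begin{multline*}
\limsup\frac1L\log\E\big[\zeta^{M_{m_0}}z^{M-M_{m_0}}\big]\\
\le\sup_R\Big\{F_w(R)+\frac\eta q\sum_i\min\{R_i,KS_0\}\Big\}+\frac{\eta S_0c_q}{\log K}.
\end{multline*}
\end{proposition}
\begin{proof}
\emph{The drift.}
Give a mode found at step $j$ the weight $\zeta_j$, equal to $\zeta$ for $j\le m_0$ and to $z$ afterwards.
Let $Z_j(U)$ be the expected product of the weights collected after step $j$, starting from the set $U$.
We must bound $Z_0(V)$.
The weights exceed $1$ and do not increase with $j$.
So the description of the later modes by the shifted sequence shows that $Z_j(U)$ is nondecreasing in $U$ and nonincreasing in $j$.

Let $dQ/dP=\zeta^{M_{m_0}}z^{M-M_{m_0}}/Z_0(V)$, and let $\nu_j'=1+(\zeta_j-1)\one_{U_{j-1}}$.
The drift of $Q$ is
\[
f_j(x)=\nu_j'(x)\,Z_j(U')/Z_{j-1}(U_{j-1})\le\zeta ,
\]
where $U'$ is $U_{j-1}$ with $x$ and its neighbors removed.
Fix $S>S_0$ and let $m=\lfloor SL\rfloor$.
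Taking logarithms and telescoping,
\begin{equation}
\label{eq:tele}
\log Z_0(V)=\E_Q\sum_{j\le m}\av{f_j\log(\nu_j'/f_j)}+\E_Q\log Z_m(U_m).
\end{equation}

\emph{The last term.}
As $Z_0(V)\ge1$, we have $D(Q\|P)\le m_0\log\zeta+\E_QM\log z$.
For $z<z'<q$, the Gibbs inequality and Lemma~\ref{lem:late} give $\E_QM\log z'\le D(Q\|P)+O(L)$.
So $\E_QM$ and $D(Q\|P)$ are $O(L)$, with constants independent of $S$.
The Gibbs inequality and \eqref{eq:u} now give $m\,\E_Qu_m=O(L)$.
By Lemma~\ref{lem:late}, the last term of \eqref{eq:tele} is $O(L/S)$.

\emph{Smoothing.}
The drift may be correlated with $U_{j-1}$, so we replace it by a density to which Lemma~\ref{lem:mf} applies.
Fix $C>0$ and put $\nu_j=1+(\zeta_j-1)e^{-WT_{j-1}}$.
Let $\tilde f_j$ be the density $g$ that minimizes
\[
\av{g\log(g/\nu_j)}+\tfrac C2\|W(g-f_j)\|^2 .
\]
Comparison with $g=f_j$ gives $\langle\tilde f_j\log\tilde f_j\rangle+\frac C2\|W(\tilde f_j-f_j)\|^2\le2\log\zeta$.
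Since $\zeta\le3q$, it follows that
\begin{equation}
\label{eq:smooth}
\|W(\tilde f_j-f_j)\|^2\le\frac{2c_q}C,\qquad
\av{\tilde f_j\one_{\tilde f_j>t}}\le\frac{c_q}{\log t}\quad\text{for all }t>1 .
\end{equation}
The minimizer is positive, and the Lagrange condition reads
\[
\tilde f_j=\nu_je^{Wh}\big/\av{\nu_je^{Wh}},\qquad h=CW(f_j-\tilde f_j).
\]
Here $h\le C\zeta$ and $\av{Wh}=0$.
Hence the denominator is at least $1$, and $\tilde f_j\le\zeta e^{C\zeta}$.
In turn, $\|h\|_\infty$ is bounded in terms of $C$ and $q$.
Moreover, $\langle(f_j-\tilde f_j)Wh\rangle=\|h\|^2/C\ge0$.
By the Gibbs inequality on $V$ and Lemma~\ref{lem:mf},
\begin{align*}
\av{f_j\log(\nu_j'/f_j)}&\le\log\av{\nu_j'e^{Wh}}-\av{f_jWh}\\
&\le\log\av{\nu_je^{Wh}}-\langle\tilde f_jWh\rangle+\xi_j
=\langle\tilde f_j\log(\nu_j/\tilde f_j)\rangle+\xi_j,
\end{align*}
where $\E_Q|\xi_j|\to0$ uniformly in $j\le m$.

\emph{Passage to an integral.}
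Form the path of densities that equals $\tilde f_j$ for $(j-1)/L\le s<j/L$, and let $\tilde T_s$ be its integral from $0$ to $s$.
On this interval, \eqref{eq:smooth} gives $\|WT_{j-1}-W\tilde T_s\|\le S\sqrt{2c_q/C}+o(1)$.
The function $r\mapsto\log(1+(\zeta_j-1)e^{-r})$ on $[0,\infty)$ is $1$-Lipschitz and takes values in $[0,c_q]$.
So replacing $T_{j-1}$ by $\tilde T_s$ in $\langle\tilde f_j\log\nu_j\rangle$ costs at most
\[
tS\sqrt{2c_q/C}+c_q^2/\log t+o(1),\qquad\text{for any fixed }t>1 .
\]
We may now apply Proposition~\ref{prop:line} to each realization of the path, with $s_0=m_0/L$, and bound its last term by \eqref{eq:smooth}.
Insert the result in \eqref{eq:tele}, divide by $L$ and take the upper limit.
Then let $C\to\infty$, $t\to\infty$ and $S\to\infty$, in this order.
\qed
\end{proof}

\begin{corollary}
\label{cor:upper}
For $0<z<q$ we have $\log Z(z)\le(\Lambda(z)+o(1))L$.
\end{corollary}
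\begin{proof}
For $z\le1$ use $M\ge M_m$ and let $S\to\infty$ in Proposition~\ref{prop:small}.
For $z>1$ combine Proposition~\ref{prop:large}, with $\eta=0$, and Proposition~\ref{prop:max}.
\qed
\end{proof}

\subsubsection{Lower bounds.}
Suppose that $V$ is divided into a fixed number of parts $V_i$ of fixed positive relative sizes, and that each $W\one_{V_j}$ converges uniformly to a constant on each $V_i$.
A \emph{step function} is a function that is constant on the parts.
Let $\bar W$ be the limit of $W$ on step functions.

\begin{proposition}
\label{prop:lower}
Fix $z,S>0$ and a continuous path $h_s$, $0\le s\le S$, of step densities.
Put $w=z-1$, $m=\lfloor SL\rfloor$, $v_s=\exp(-\bar W\int_0^sh_t\,dt)$, and
\[
A=\int_0^S\av{\frac{h_s\,zv_s}{1+wv_s}}ds,\qquad
\Gamma=\int_0^S\av{h_s\log\frac{1+wv_s}{h_s}}ds .
\]
Then $M_m/L$ and $M/L$ both lie within $3\av{v_S}$ of $A$ with probability at least $\exp\big(-(A\log z-\Gamma+o(1))L\big)$.
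\end{proposition}
\begin{proof}
Let $\bar u_j$ be the step function obtained by averaging $\one_{U_j}$ over each part.
Define $Q$ by the bounded drift
\[
f_{j+1}=h_s\,\frac{1+w\one_{U_j}}{1+w\bar u_j},\qquad s=j/L,\quad j<m,
\]
and by uniform draws after step $m$.
Let $D_j=\E_Q\|WT_j-\bar W\int_0^sh_t\,dt\|$.
Then $\E_Q\|e^{-WT_j}-v_s\|\le D_j$.
Lemma~\ref{lem:mf}, with $g=\one_{V_i}$, therefore gives $\E_Q\|\bar u_j-v_s\|\le D_j+o(1)$.

The function $f_{j+1}-h_s$ is a bounded step function times $E_j+(e^{-WT_j}-\bar u_j)$.
By the second claim of Lemma~\ref{lem:mf}, $\E_Q\|W(f_{j+1}-h_s)\|\le O(D_j)+o(1)$.
Hence $D_{j+1}\le D_j+(O(D_j)+o(1))/L$, uniformly in $j$.
Since $D_0=0$, we get $\max_{j\le m}D_j\to0$, and so $\E_Q\|\bar u_j-v_{j/L}\|\to0$ uniformly.

Under $Q$, the increments of $M_j$ and of $\sum_{i\le j}\log f_i(X_i)$ have bounded conditional variances.
Their conditional means are
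\[
\av{\frac{h_s\,z\bar u_j}{1+w\bar u_j}}
\qquad\text{and}\qquad
\av{\frac{h_s\,z\bar u_j}{1+w\bar u_j}}\log z-\av{h_s\log\frac{1+w\bar u_j}{h_s}} .
\]
Thus, in $Q$-probability, $M_m/L\to A$, $L^{-1}\log(dQ/dP)\to A\log z-\Gamma$ and $u_m\to\av{v_S}$.
By Markov's inequality, $M-M_m\le2Lu_m$ with $Q$-probability at least $1/2$.
Changing the measure back to $P$ proves the claim.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:regular}]
For $0<z<q$, Markov's inequality gives
\[
P(|M/L-a|\le\eps)\le Z(z)\exp\big(-L(a\log z-\eps|\log z|)\big).
\]
So Corollary~\ref{cor:upper} yields all the upper bounds.
For the lower bounds we apply Proposition~\ref{prop:lower} to three families of paths.

\emph{The constant path.}
Take $h_s=1$.
As $S\to\infty$, we have $A\to a_z$, $\Gamma\to\Lambda(z)$ and $\av{v_S}\to0$.
This proves statement~1, and statement~2 for $a>0$.
The case $a=0$ follows from the continuity of $I_q$.

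\emph{A small subcube.}
Let $G=H(n,q)$, $a>a_q$ and $z=q$.
Let $\Ccal_0$ be the independent set of strings with coordinate sum $0$.
Let $D=\{x:x_1=\dots=x_r=0\}$, where $r\ge1$ is fixed.
Each vertex has only $O(1)$ edges between $D$ and its complement, and each vertex of $D\setminus\Ccal_0$ has $n-r$ neighbors in $D\cap\Ccal_0$.
So we may use the parts $V\setminus D$, $D\cap\Ccal_0$ and $D\setminus\Ccal_0$.
Give $h_s$ the values $1$, $q$ and $0$ on these parts.

Then $v_s=e^{-s}$ on the first part and $v_s=1$ on the second.
The second part contributes $q^{-r}S$ to $A$ and nothing to $\Gamma$.
Take $S=(a-a_q)q^r$ and let $r\to\infty$.
Then $A\to a$, $\Gamma\to\Lambda(q)$ and $\av{v_S}\to0$, as required.

\emph{Unequal sides.}
Let $G$ be bipartite with sides $V_+$ and $V_-$, and let $z=q=2$.
For $0\le t<1$ define $\delta(s)$ by $\tanh(\delta/2)=t\tanh(s/2)$.
Then $\delta$ is bounded and $\delta'=\sinh\delta/\sinh s\in[0,1)$.
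Put $\tau_\pm=s\pm\delta$, and let $h_s=\tau_\pm'$ on $V_\pm$.
On $V_\pm$ we have
\[
v_s=e^{-\tau_\mp},\qquad \frac{h_s}{1+v_s}=\frac{1-e^{-\tau_\pm}}{1-e^{-2s}} .
\]
Since $-\int_0^\infty\log(1-e^{-r})\,dr=\pi^2/6$, we obtain as $S\to\infty$
\begin{align*}
\Gamma&\to\frac12\sum_\pm\int_0^\infty\tau_\pm'\log\frac{1-e^{-2s}}{1-e^{-\tau_\pm}}\,ds=\frac{\pi^2}{12}=\Lambda(2),\\
A&\to\int_0^\infty\frac{\cosh\delta-e^{-s}}{\sinh s}\,ds
=2\log2+\int_0^{\delta(\infty)}\tanh\frac r2\,dr=a_2-\log(1-t^2).
\end{align*}
Also $\av{v_S}\to0$.
Every $a\ge a_2$ is attained for some $t$, which completes statement~3.
\qed
\end{proof}

\section{The volumes for Hamming graphs}
\label{sec:hamming}

From now on $G=H(n,q)$, and implied constants may depend on $q$.
We write $\partial B$ for the set of vertices with a neighbor in $B$.

\subsubsection{Removing modes.}

\begin{lemma}
\label{lem:seed}
Fix $0<\eps<1/2$, and let $\Ccal\subseteq V$ with $|\Ccal|\le\eps L$.
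A uniform ordering of $V$ has an initial segment $Y$ that contains exactly one mode and satisfies $\Ccal\subseteq Y\cup\partial Y$ with probability at least $\exp\big(-(O(\eps\log(1/\eps))+o(1))L\big)$, uniformly in $\Ccal$.
\end{lemma}
\begin{proof}
Choose a maximal set of strings with pairwise distances at least $7$.
It has $O(N/n^3)$ elements, and every string is within distance $6$ of it.
Join each of its elements to the origin by a shortest path.
By attaching further paths of length at most $6$, we see that any $B\subseteq V$ lies in a set $\hat B$ with $|\hat B|=O(L/n+|B|)$, all of whose vertices can be reached from the origin in at most $n+6$ steps inside $\hat B$.

Give the vertices independent Poisson clocks of rate $1/d$, and order them by their first rings.
Let $\delta_i=\eps2^{-i}$, and let $k$ be the least index with $\delta_k\le n^{-1/2}$.
We begin with $n+7$ time windows of length $n^{-2}$.
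They are followed by $2k$ further windows, whose sets of ringing vertices we call, in chronological order,
\[
B_k,\ A_{k-1},\ B_{k-1},\ \dots,\ A_1,\ B_1,\ A_0 .
\]
The windows of $A_i$ and $B_i$ have length $\delta_i$.
Put $B_0=\Ccal$.

For $i<k$, call $x\in B_i$ \emph{bad} if fewer than $\delta_id/8$ of its neighbors lie in $\partial B_{i+1}$.
For fixed $x$, the number of such neighbors has mean $d(1-e^{-\delta_i/2})\ge\delta_id/4$.
Its variance is $O(\delta_id)$, because two distinct vertices have at most $q$ common neighbors, so that the corresponding indicators have covariance $O(\delta_i/d)$.
By Chebyshev's inequality and the independence of the windows, the expected total number of bad vertices is $O(kL/d)$.
Hence, with probability at least $1/2$, there are at most $L/\sqrt n$ bad vertices and $|B_i|\le2\delta_iL$ for all $i$.
Condition on such sets $B_i$, and let $B$ consist of $B_k$ and all bad vertices.

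In the first $n+7$ windows we require that exactly the successive distance layers of $\hat B$ ring, starting with the origin.
As $|\hat B|=O(L/\sqrt n)$, this has probability at least $\exp(-O(|\hat B|\log n+L/n))=e^{-o(L)}$.

For each $i<k$ we require that $A_i\subseteq\partial B_{i+1}$, and that $A_i$ contains a neighbor of every vertex of $B_i$ that is not bad.
The first condition has probability at least $e^{-\delta_iL}$.
The second asks that at most $2\delta_iL$ subsets of $\partial B_{i+1}$ be hit, each of which is hit with probability at least $1-e^{-\delta_i^2/8}\ge\delta_i^2/16$.
Increasing events of independent variables are positively correlated~\cite{Ha}.
So the two conditions hold with probability at least $e^{-\delta_iL}(\delta_i^2/16)^{2\delta_iL}$.
The product over $i$ is $\exp(-O(\eps\log(1/\eps))L)$.

If all requirements are met, let $Y$ be the set of vertices that ring in these windows.
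Every vertex of $Y$ except the origin rings first after one of its neighbors, and $\Ccal\subseteq\hat B\cup\partial A_0$.
\qed
\end{proof}

\begin{proposition}
\label{prop:exact}
For fixed $0<\eps<1/2$, uniformly in $\ell\ge1$,
\begin{align}
P(M=\ell)&\ge e^{-(O(\eps\log(1/\eps))+o(1))L}\;P(\ell\le M\le\ell+\eps L-1),\label{eq:ex1}\\
P(M=\ell)&\ge N^{-3}\,P(M=1)\,P(M\ge\ell).\label{eq:ex2}
\end{align}
\end{proposition}
\begin{proof}
Let $\sigma$ and $\tau$ be independent uniform orderings.
Let $\sigma_j$ list the first $j$ elements of $\tau$, followed by the other vertices in the order $\sigma$.
Each $\sigma_j$ is uniform, and $\sigma_{j+1}$ arises from $\sigma_j$ by moving one element.

Consider the event that $M(\sigma)\ge\ell$ and $M(\sigma_j)\le\ell$ for some $j\ge1$.
Exchanging two consecutive elements of an ordering changes $M$ by at most one.
So, on this event, one of $\sigma_0,\dots,\sigma_{N-1}$ can be turned into an ordering with exactly $\ell$ modes by moving at most one element.
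The event therefore has probability at most $N\cdot N^2P(M=\ell)$.

The event occurs if $M(\sigma)\ge\ell$ and $M(\tau)=1$, which gives \eqref{eq:ex2}.
For \eqref{eq:ex1}, condition on $\sigma$ and let $\Ccal$ consist of all but $\ell-1$ of its modes.
If $\tau$ has an initial segment $Y$ as in Lemma~\ref{lem:seed}, then $M(\sigma_{|Y|})\le\ell$.
Finally, $\log N=o(L)$.
\qed
\end{proof}

\subsubsection{A positive fraction of modes.}
For $0<\alpha\le1/q$ put
\[
J_q(\alpha)=\alpha\log q-(1-\alpha)\log(1-\alpha)+(1/q-\alpha)\log(1-q\alpha).
\]
By Stirling's formula, $\binom{N/q}\ell/\binom N\ell=e^{-(J_q(\alpha)+o(1))N}$ if $\ell/N\to\alpha$.

\begin{proposition}
\label{prop:dense}
For fixed $0<\alpha<1/q$ we have $P(M\ge\alpha N)\le e^{-(J_q(\alpha)+o(1))N}$.
\end{proposition}
\begin{proof}
Let $w=(q-1)/(1-q\alpha)$ and $z=1+w$.
The maximum of $(1-t)^{q-1}(1+wt)$ on $[0,1]$ is attained at $t=\alpha$ and equals $\mu=(1-\alpha)^q/(1-q\alpha)$.
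Since $\alpha\log z-\frac1q\log\mu=J_q(\alpha)$, it suffices to show that $Z(z)\le\mu^{N/q}e^{o(N)}$.

Order the vertices by independent uniform times $t_x\in(0,1)$, and fix an integer $k$.
For each $i=0,\dots,k$ build a set $B_i$ greedily: as long as some $y$ with $t_y\le i/k$ has at least $\sqrt d$ neighbors outside $\partial B_i$, add the first such $y$ to $B_i$.
Then $|B_i|\le N/\sqrt d$, so only $e^{o(N)}$ tuples $(B_0,\dots,B_k)$ occur.
Fix one of them.

Let $\tau(x)$ be the least $i/k$ with $x\in\partial B_i$, or $1$ if there is none.
Let $\sigma(y)$ be the largest $i/k$ for which $y$ has at least $\sqrt d$ neighbors outside $\partial B_i$.
It exists because $B_0=\emptyset$.
Whenever the tuple occurs, every vertex $y$ has $t_y>\sigma(y)$, and every mode $x$ has $t_x\le\tau(x)$.
So the tuple contributes at most $\prod_xc(x)$ to $Z(z)$, where
\[
c(x)=1-\sigma(x)+w\,(\tau(x)-\sigma(x))_+\in[1/k,z].
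\]

By the maximality of $\sigma(y)$, all but at most $\sqrt d$ neighbors $x$ of $y$ satisfy $\tau(x)\le\sigma(y)+1/k$.
So on all but a fraction $o(1)$ of the lines, this inequality holds for all pairs of distinct points.
On such a line let $x$ maximize $(\tau(x)-1/k)_+$, and call the maximum $t$.
Then $c(x)\le1+wt+w/k$, and $c(y)\le1-t+w/k$ for the other points $y$.
The product of $c$ over the line is thus at most $\mu+O(1/k)$, with a constant depending on $\alpha$.
Averaging over the lines gives
\[
\log Z(z)\le\frac Nq\log\big(\mu+O(1/k)\big)+o(N),
\]
and $k$ was arbitrary.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hamming}]
Let $\ell/L\to a<\infty$.
The upper bound follows from Theorem~\ref{thm:regular}.
The same theorem, applied at $a+\eps/2$, bounds the last probability in \eqref{eq:ex1} from below by $e^{-(I_q(a+\eps/2)+o(1))L}$.
Letting $\eps\to0$ gives the lower bound.

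Let $\ell/L\to\infty$.
If the first $\ell$ vertices all lie in the independent set $\Ccal_0$, then they are all modes.
Hence $P(M\ge\ell)\ge\binom{N/q}\ell/\binom N\ell$, and this ratio is at most $q^{-\ell}$.
The first case gives $P(M=1)\ge e^{-O(L)}$, so \eqref{eq:ex2} yields the lower bound.

For the upper bound we may pass to a subsequence with $\ell/N\to\alpha$.
If $\alpha=0$, then the ratio is $q^{-(1+o(1))\ell}$.
In this case use $P(M=\ell)\le z^{-\ell}Z(z)\le z^{-\ell}e^{O(L)}$ and let $z\uparrow q$.
If $\alpha>0$, apply Proposition~\ref{prop:dense} at $\alpha'<\alpha$ and let $\alpha'\uparrow\alpha$.
\qed
\end{proof}

\subsubsection{Condensation.}

\begin{proof}[of Theorem~\ref{thm:cond}]
Call an event \emph{negligible} if its probability is eventually at most $e^{-(I_q(a)+c)L}$ for some $c>0$.
By Theorem~\ref{thm:hamming}, its conditional probability given $M=\ell$ then tends to zero.

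Let $m=\lfloor SL\rfloor$ and $m_0=\lfloor2SL\rfloor$.
We have $M_m\le M^{(S)}\le M_{m_0}$, unless at least $m$ of the first $2m$ draws are repetitions.
This exception has probability at most $4^m(2S/d)^m$ and is negligible.
Let $b=\min\{a,a_q\}$, and assume $\eps<b$.

\emph{Too few early modes.}
Define $\zeta<z_*\le q$ by $a_\zeta=b-\eps$ and $a_{z_*}=b$.
Then $I_q(a)=a\log z_*-\Lambda(z_*)$.
By strict convexity, $\Lambda(\zeta)+(b-\eps)\log(z_*/\zeta)<\Lambda(z_*)$.
So we can fix $z\in(\zeta,z_*)$ and $\gamma>0$ with
\[
\Lambda(\zeta)+(b-\eps)\log(z/\zeta)-a\log z+(1+\theta)\gamma<-I_q(a),
\]
where $\theta=\theta(z,q)$ is the constant of Lemma~\ref{lem:late}.
Let $S$ be large.
Then the event $\{M=\ell,\ u_m>\gamma\}$ is negligible, since by \eqref{eq:u} its probability is at most $2^\ell e^{-m\gamma/2}$.
Moreover, $\E\zeta^{M_m}\le e^{(\Lambda(\zeta)+\gamma)L}$ for large $n$, by Proposition~\ref{prop:small} if $\zeta\le1$ and by Corollary~\ref{cor:upper} otherwise.
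Markov's inequality and Lemma~\ref{lem:late} give
\[
P\big(M=\ell,\ M_m\le(b-\eps)L,\ u_m\le\gamma\big)
\le z^{-\ell}(z/\zeta)^{(b-\eps)L}e^{\theta\gamma L}\,\E\zeta^{M_m},
\]
so this event is negligible too.

\emph{Too many early modes.}
If $a\le a_q$, the bound $M^{(S)}\le\ell$ suffices.
Let $a>a_q$ and $q\ge3$.
Put $S_0=2S$ and choose $K$ with $S_0c_q/\log K\le\eps/4$.
By Proposition~\ref{prop:max}, $F_{q-1}$ is bounded away from its maximum $\Lambda(q)$ on the set where some $R_i$ exceeds $\log q+\eps/4$.
So we can fix a small $\eta\in(0,1]$ with
\[
\sup_R\Big\{F_{q-1}(R)+\frac\eta q\sum_i\min\{R_i,KS_0\}\Big\}\le\Lambda(q)+\eta\Big(\log q+\frac\eps4\Big).
\]
For $1<z<q$ we have $F_{z-1}\le F_{q-1}$.
Put $\zeta=1+(z-1)e^\eta$.
By Proposition~\ref{prop:large} and Markov's inequality,
\begin{multline*}
\limsup\frac1L\log P\big(M=\ell,\ M_{m_0}\ge(a_q+\eps)L\big)\\
\le\Lambda(q)+\eta\Big(\log q+\frac\eps2\Big)-a\log z-(a_q+\eps)\log\frac\zeta z .
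\end{multline*}
Let $z\uparrow q$.
Then $\log(\zeta/z)$ tends to $\log\frac{1+(q-1)e^\eta}q\ge\frac{q-1}q\eta$.
Since $\frac{q-1}qa_q=\log q$ and $\frac{q-1}q\ge\frac23$, the upper limit is at most $-I_q(a)-\eta\eps/6$.
This event is therefore negligible as well.
\qed
\end{proof}

\begin{example}
a) On the $n$-cube, $L=2^n/n$ and $a_2=2\log2$.
For fixed $a\ge2\log2$, the distributions with exactly $\lfloor a2^n/n\rfloor$ modes have relative volume
\[
\exp\Big(-\Big(a\log2-\frac{\pi^2}{12}+o(1)\Big)\frac{2^n}n\Big).
\]

b) For ternary strings, $a_3=\frac32\log3\approx1.648$.
A typical distribution with $\lfloor3L\rfloor$ modes has about $45\%$ of them outside its $SL$ largest entries, for any large fixed $S$ and $n\to\infty$.

c) Condition (A) cannot be dropped.
For the complete bipartite graph $K_{d,d}$ and $0<z<2$, one has $Z(z)\to z/(2-z)$ as $d\to\infty$~\cite{SMB}.
For disjoint unions of such graphs, $L^{-1}\log Z(z)$ therefore tends to $\frac12\log\frac z{2-z}$, which differs from $\Lambda$.
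\end{example}

\end{document}
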